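# Upper and Lower Bounds on the Mode Selection Gain of Large MIMO Jacobi Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract—** A link that uses $m_t$ input modes and $m_r$ output modes of a lossless $m$-mode fiber is described by a submatrix of a Haar unitary matrix. The known bounds on its ergodic capacity fix this submatrix in advance. We ask how far they can be improved by choosing the best submatrix for each channel realization, with equal-power Gaussian inputs. Suppose that $m$ is large, that $m_t$ and $m_r$ are at least a fixed fraction of $m$, and that $m_t+m_r\le m$. We determine the gain up to constant factors at every signal-to-noise ratio (SNR) $\rho$. For $m_t=m_r=\alpha m$ and $\rho\ge1$, the square of the gain in nats is $2mh(\alpha)\ln\min\{\rho,m\ln m\}+O(m)$, where $h$ is the binary entropy. Under the same size assumptions, the Jensen upper bound of Nafkha and Bonnefoi survives selection above an SNR of order $m^{-1/2}$ and fails below that order.

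**Index Terms—** Ergodic capacity, Jacobi MIMO channel, mode selection, Haar unitary matrix, second moment method.

## I. Introduction

Space-division multiplexing sends data over several modes or cores of one fiber. With strong crosstalk and negligible loss, the fiber acts as a Haar unitary matrix, and a link that addresses only some modes sees a submatrix of it [1], [2]. Nafkha and Bonnefoi [3] bounded the ergodic capacity of this Jacobi channel from above by Jensen's inequality, and from below by Minkowski's inequality and a beta factorization of the determinant. Exact formulas [4], [5], large deviations [6] and accurate large-system approximations [7] are also available. All of these concern a submatrix chosen independently of the channel.

A link with mode switches at both ends can instead choose among exponentially many submatrices. The wireless analogue is antenna selection, which has been analyzed for Rayleigh fading through bounds and large-array approximations [8], [9]. Extreme submatrices of Gaussian and Wishart matrices have been studied for the average entry [10] and the largest eigenvalue [11]. We know of no result that gives the order of the capacity gain when a constant fraction of the modes is selected at both ends.

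For large systems in this proportional regime, we make two contributions: (**i**) upper and lower bounds on the gain that agree up to constant factors at every SNR, and whose ratio tends to one for square channels as size and SNR grow at any relative speed; (**ii**) the SNR range, up to constants, in which the upper bound of [3] survives selection, and the size of the best improvement of its lower bound. The main step compares two overlapping submatrices at finite SNR with two principal minors, whose joint moments can be computed exactly.

Section II gives the model and the standard tools. Section III proves the bounds, Section IV works out examples, and Section V concludes.

## II. Problem Formulation

Let $\mathbf U$ be Haar distributed on $U(m)$. For a set $S$ of $m_r$ rows and a set $T$ of $m_t$ columns, put $\mathbf J_{S,T}=\mathbf U_{S,T}^\dagger\mathbf U_{S,T}$. With independent Gaussian inputs at SNR $\rho>0$ per mode, and the channel known to the receiver, the mutual information is
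$$\mathcal I_{S,T}=\ln\det(\mathbf I+\rho\mathbf J_{S,T}).\tag{1}$$
We drop the subscripts for a fixed submatrix. Throughout, $a=m_r-m_t\ge0$ and $b=m-m_t-m_r\ge0$. The eigenvalues of $\mathbf J$ have density proportional to
$$\Delta(\lambda)^2\prod_{i=1}^{m_t}\lambda_i^a(1-\lambda_i)^b\tag{2}$$
on $[0,1]^{m_t}$, where $\Delta$ is the Vandermonde product [2]. In this normalization, the bounds of [3] on $C=\mathbb E\,\mathcal I$ are
$$m_t\ln\big(1+\rho F^{-1/m_t}\big)\le C\le C^{\rm up}:=m_t\ln\Big(1+\frac{\rho m_r}{m}\Big).\tag{3}$$
Here $\ln F=\sum_l1/l$, and $l$ runs over the list of numbers $m_r+k-j$ with $0\le j<m_t$ and $0\le k<m-m_r$. Each value $l$ satisfies $a<l<m$ and occurs at most $l$ times.

The ergodic rate with selection and the selection gain are
$$C^{\rm sel}=\mathbb E\max_{S,T}\mathcal I_{S,T},\qquad G=C^{\rm sel}-C.\tag{4}$$
The case $m_t+m_r>m$ reduces to ours, because the cosine-sine decomposition gives $\mathcal I_{S,T}=(m_t+m_r-m)\ln(1+\rho)+\mathcal I_{S^c,T^c}$.

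The large-system results assume that, for a fixed $\delta>0$,
$$m_t\ge\delta m,\qquad m\ge m_0(\delta).\tag{5}$$
The positive constants $c$ and $K$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\delta$ and may change from line to line. In particular, they do not depend on $\rho$. With $m/0=\infty$, define
$$L=\ln\left[\binom m{m_t}\binom m{m_r}\right],\qquad V=1+\ln\min\Big\{\sqrt{1+\rho},\ \sqrt{m\ln m},\ \frac ma\Big\}.\tag{6}$$
Under (5), $cm\le L\le2m$ and $1\le V\le K\ln m$. We use three standard facts.

*Beta factorization.* The determinant of $\mathbf J$ is distributed as a product of independent ${\rm Beta}(m_r-j,m-m_r)$ variables, $0\le j<m_t$ [3], [12]. Hence, for $s\ge0$,
$$\ln\mathbb E(\det\mathbf J)^s=-\sum_l\ln(1+s/l).\tag{7}$$

*Orthogonal polynomial ensembles* [13]. Let $k$ real points have law proportional to $\Delta(x)^2\prod_i\mu(dx_i)$, with $\mu$ compactly supported. Let $\Pi$ be the projection in $L^2(\mu)$ onto polynomials of degree less than $k$. Then
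$${\rm Cov}\Big(\sum f(x_i),\sum g(x_i)\Big)=\frac12\iint(f(x)-f(y))(g(x)-g(y))\,\Pi(x,y)^2\,d\mu\,d\mu.\tag{8}$$
In particular, ${\rm Var}\sum f(x_i)=\|(1-\Pi)f\Pi\|_{\rm HS}^2\le\mathbb E\sum f(x_i)^2$. If the points are nonnegative and $f(x)=x$ or $f(x)=1/(1+tx)$ with $t>0$, this operator has rank at most one. For these $f$, therefore,
$${\rm Var}\sum f(x_i)\le\tfrac14(\max f-\min f)^2.\tag{9}$$

*Concentration.* If $X(\mathbf U)$ is $B$-Lipschitz in the Hilbert–Schmidt norm, then $\ln\mathbb Ee^{s(X-\mathbb EX)}\le3s^2B^2/m$, by the logarithmic Sobolev inequality of [14]. For $X={\rm tr}\,g(\mathbf J)$ we may take $B=2\sqrt m\max_{[0,1]}|g'|$, so
$$\ln\mathbb Ee^{s(X-\mathbb EX)}\le12s^2\max|g'|^2.\tag{10}$$

## III. Bounds on the Selection Gain

### A. Upper bound

**Theorem 1.** *Let $m_t\le m_r$ and $m_t+m_r\le m$. For every $\rho>0$,*
$$G\le\inf_{s>0}\frac1s\Big[L+\sum_l\Big(\frac sl-\ln\Big(1+\frac sl\Big)\Big)\Big].\tag{11}$$
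*If (5) also holds, then*
$$G\le K\min\{\rho,1\}\sqrt{mV}\qquad\text{and}\qquad G\le\sqrt{2LV}\,(1+K/V).\tag{12}$$

The proof needs the function $\Lambda(s)=\ln\mathbb Ee^{s(\mathcal I-C)}$ for $s$ as large as $\sqrt m$, uniformly in $\rho$. Put $V_s=\ln\min\{\sqrt{1+\rho},\,m/s,\,m/a\}$.

**Lemma 1.** *(a) For $s\ge0$, $\Lambda(s)$ is nondecreasing in $\rho$, and $\Lambda''(s)\le(5+2\ln m)^2$.*

*(b) Under (5), for $m^{1/4}\le s\le2\sqrt m$,*
$$\Lambda(s)=\tfrac12s^2\,(V_s+O(1))\qquad\text{and}\qquad\Lambda(s)\ge cs^2\min\{\rho,1\}^2.$$

*Proof of Lemma 1:* Write $\mathbb E_s$ for expectation under (2) reweighted by $e^{s\mathcal I}$. This is again an orthogonal polynomial ensemble. Define
$$u(t)=\sum_i\frac1{1+t\lambda_i},\qquad u_s=\mathbb E_su(\rho),\qquad\sigma_s^2={\rm Var}_s\,u(\rho),$$
$$w_s=\frac1{1+\rho}\,\mathbb E_s\sum_i\frac{\rho^2\lambda_i(1-\lambda_i)}{(1+\rho\lambda_i)^2}.$$
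Then $0\le w_s\le u_s$, and $\sigma_s\le\frac12\min\{\rho,1\}$ by (9).

We first derive a loop equation. The function $\phi(\lambda)=\rho\lambda(1-\lambda)/(1+\rho\lambda)$ vanishes at $0$ and $1$, and
$$\frac{\phi(\lambda)-\phi(\lambda')}{\lambda-\lambda'}=\frac{1+\rho}{(1+\rho\lambda)(1+\rho\lambda')}-1.$$
If $P$ is the reweighted density, the identity $\int\sum_i\partial_i(\phi(\lambda_i)P)=0$ becomes
$$u_s^2+\sigma_s^2+au_s+\frac{bu_s}{1+\rho}+sw_s=\frac{m_t(m-m_t)}{1+\rho}.\tag{13}$$
Subtracting the same identity at $s=0$ gives
$$u_0-u_s=\frac{sw_s+\sigma_s^2-\sigma_0^2}{M},\qquad M=u_0+u_s+a+\frac b{1+\rho}.\tag{14}$$
Let a dot denote $\rho\,\partial/\partial\rho$. Direct differentiation gives
$$\dot\Lambda(s)=s(u_0-u_s),\qquad-\dot u_s=w_s+\frac{m_t-u_s}{1+\rho}+s\sigma_s^2.\tag{15}$$

(a) By (8), ${\rm Cov}_s(u(t),\mathcal I)\le0$, so $\mathbb E_su(t)\le\mathbb E_0u(t)$ for all $t>0$. Taking $t=\rho$ shows that $\dot\Lambda\ge0$. Also, (13) at $s=0$ and SNR $t$ gives $\mathbb E_0u(t)\le m/\sqrt t$. Under $\mathbb E_s$, the standard deviation of $u(t)$ is therefore at most $\min\{t,1,m^{1/2}t^{-1/4}\}$. Since $\mathcal I=\int_0^\rho(m_t-u(t))\,dt/t$, the standard deviation of $\mathcal I$ is at most $5+2\ln m$. Its square is $\Lambda''(s)$.

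(b) We treat three ranges of SNR.

*Range $\rho\le1$.* By (10), $0\le\Lambda(s)\le12s^2\rho^2$, which gives the first claim. Let $W=\sum_i\lambda_i(1-\lambda_i)$. The fourth moments of Haar entries give
$$\mathbb EW=\frac{m_tm_r(m-m_t)(m-m_r)}{m(m^2-1)}\ge cm.\tag{16}$$
By Jensen's inequality and (10),
$$e^{s(\mathbb EW-\mathbb E_sW)}\le\mathbb Ee^{s(\mathcal I-C)-s(W-\mathbb EW)}\le e^{48s^2}.$$
Thus $\mathbb E_sW\ge cm$, and $w_s\ge c\rho^2m$. Since $M\le m$, equations (14) and (15) give $\dot\Lambda\ge cs^2\rho^2$. Integration proves the second claim for $\rho\le1$, and part (a) extends it to all $\rho$.

*Range $1\le\rho\le m^2/s^2$.* Put $r=m/\sqrt\rho$, so that $r\ge s$. Equation (13) gives
$$u_s\le r,\qquad cr^2\le u_s(u_s+a)+\tfrac14+2ru_s.$$
Because $r\ge m^{1/4}$, it follows that $u_s+a\ge cr$. Hence $z=2u_s+a$ satisfies $z\asymp a+r$.

As $w_s\le M$, equation (14) gives $u_0-u_s=O(s)$, so $M=z+O(s+m/\rho)$. By (15), $w_s=-\dot z/2+O(s+m/\rho)$. Combining these estimates,
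$$\dot\Lambda(s)=-\frac{s^2}2\,\frac{\dot z}z+s^2\,O\Big(\frac{s\sqrt\rho}m+\frac1{\sqrt\rho}\Big).$$
Over this range, the error integrates against $d\rho/\rho$ to $O(s^2)$. Therefore $\Lambda(s)=\frac12s^2\ln\frac m{a+r}+O(s^2)$, as claimed.

*Range $\rho>m^2/s^2$.* Monotonicity and the previous range give the lower estimate. Letting $\rho\to\infty$ and using (7), we have for every $s\ge0$ and every size
$$\Lambda(s)\le\sum_l\Big(\frac sl-\ln\Big(1+\frac sl\Big)\Big).\tag{17}$$
Since $x-\ln(1+x)\le\min\{x,x^2/2\}$, the right side is at most $\frac12s^2\ln\frac m{\max\{a,s\}}+O(s^2)$. ∎

We record two consequences. First, $V_s\le2V$ in the range of part (b). Second, with $s_*=\sqrt{2L/V}$,
$$\Lambda(s)=\tfrac12s^2(V+O(1))\qquad\text{for }s_*/2\le s\le\min\{2s_*,2\sqrt m\}.\tag{18}$$
To see (18), note that $m/s\asymp\sqrt{mV}$. If $\min\{\sqrt{1+\rho},m/a\}\le\sqrt m$, both $V_s$ and $V$ equal the logarithm of this minimum up to $O(1)$. Otherwise $V\asymp\ln m$, so $m/s\asymp\sqrt{m\ln m}$.

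*Proof of Theorem 1:* Bounding a maximum of exponentials by their sum, and applying Jensen's inequality, gives
$$G\le(L+\Lambda(s))/s\qquad(s>0).\tag{19}$$
Now (17) gives (11). Taking $s=s_*$ and using (18) gives the second bound in (12), which implies the first when $\rho\ge1$. For $\rho\le1$, insert $\Lambda(s)\le12s^2\rho^2$ in (19) and optimize to get $G\le\rho\sqrt{48L}$. ∎

**Corollary 1.** *Under (5), $C^{\rm sel}<C^{\rm up}$ whenever $\rho\ge K/\sqrt m$.*

*Proof of Corollary 1:* We have $\mathbb E\,{\rm tr}\,\mathbf J=m_tm_r/m$, so (16) gives
$$\mathbb E\sum_i\Big(\lambda_i-\frac{m_r}m\Big)^2=\frac{m_tm_r(m-m_r)(mm_t-1)}{m^2(m^2-1)}\ge cm.$$
Taylor's formula for $\ln(1+\rho\lambda)$ around $m_r/m$ then yields
$$cm\min\{\rho,1\}^2\le C^{\rm up}-C\le m\rho^2.\tag{20}$$
The left side exceeds the first bound in (12) when $\rho\ge K/\sqrt m$. ∎

### B. Lower bound

**Theorem 2.** *Let $m_t\le m_r$ and $m_t+m_r\le m$, and assume (5). For every $\rho>0$,*
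$$G\ge c\min\{\rho,1\}\sqrt{mV}\qquad\text{and}\qquad G\ge\sqrt{2LV}\,(1-K/V).\tag{21}$$

We use a truncated second moment, as in the theory of the random energy model [15], [16]. The work lies in controlling the dependence between submatrices. For an integer $s\ge1$ and any index set $A$, put
$$f_{S,T}=e^{s(\mathcal I_{S,T}-C)-\Lambda(s)},\qquad g_A=\frac{|\det\mathbf U_{A,A}|^{2s}}{\mathbb E|\det\mathbf U_{A,A}|^{2s}}.$$
Both have mean one. Let $R_n(d)=\mathbb E[g_Ag_{A'}]$ when $|A|=|A'|=n$ and $|A\setminus A'|=d$. For two submatrices, write $d_r=|S\setminus S'|$ and $d_t=|T\setminus T'|$.

**Lemma 2.** *As a function on $U(m)$, $f_{S,T}$ is an average of left translates of $g_T$, and also an average of right translates of $g_S$. Moreover, at every SNR,*
$$\mathbb E[f_{S,T}f_{S',T'}]\le\sqrt{R_{m_r}(d_r)\,R_{m_t}(d_t)}.\tag{22}$$

*Proof of Lemma 2:* Let $\mathbf U_T$ consist of the columns in $T$. Let $\mathbf P_S$ be the coordinate projection and $\mathbf A=\mathbf I+\rho\mathbf P_S$, so that $e^{\mathcal I_{S,T}}=\det(\mathbf U_T^\dagger\mathbf A\mathbf U_T)$. If $\mathbf X$ is an $m\times m_t$ standard complex Gaussian matrix, unitary invariance gives
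$$\mathbb E_{\mathbf X}|\det(\mathbf X^\dagger\mathbf A^{1/2}\mathbf U_T)|^{2s}={\rm const}\cdot e^{s\mathcal I_{S,T}}.$$
Write $\mathbf A^{1/2}\mathbf X=\mathbf W_T\mathbf B$ with $\mathbf W$ unitary and $\mathbf B$ square. The integrand is a constant times $|\det\mathbf B|^{2s}g_T(\mathbf W^\dagger\mathbf U)$. So $f_{S,T}$ is a positive mixture of left translates of $g_T$, and taking means shows that the total weight is one. The same argument applied to $\mathbf U^\dagger$ gives the statement for $g_S$.

For an irreducible unitary representation $\pi$, let $\hat f=\mathbb E[f(\mathbf U)\pi(\mathbf U)]$. The Grassmannian is a symmetric space, so the vectors fixed by $U(A)\times U(A^c)$ form a space of dimension at most one [17]. Let $\xi_A$ be a unit vector in it, or zero if there is none. By invariance, and with suitable phases,
$$\hat f_{S,T}=\beta_\pi\,\xi_S\xi_T^\dagger,\qquad\hat g_A=\gamma_{\pi,|A|}\,\xi_A\xi_A^\dagger,$$
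where a coefficient is set to zero if its matrix vanishes. Translation preserves the norm of a Fourier coefficient. The two mixture representations therefore give $|\beta_\pi|\le|\gamma_{\pi,m_t}|$ and $|\beta_\pi|\le|\gamma_{\pi,m_r}|$. By Parseval's identity,
$$\mathbb E[f_{S,T}f_{S',T'}]\le\sum_\pi\dim\pi\,|\gamma_{\pi,m_r}\langle\xi_S,\xi_{S'}\rangle|\,|\gamma_{\pi,m_t}\langle\xi_T,\xi_{T'}\rangle|,$$
$$R_n(d)=\sum_\pi\dim\pi\,|\gamma_{\pi,n}\langle\xi_A,\xi_{A'}\rangle|^2.$$
The Cauchy–Schwarz inequality gives (22). ∎

For a uniformly random $A'$, the mean of $|A\setminus A'|$ is $\bar d=n(m-n)/m$. Call $d$ *central* if $|d-\bar d|\le\bar d/4$.

**Lemma 3.** *Assume (5). Let $n\in\{m_t,m_r\}$, let $s$ be an integer with $m^{1/4}\le s\le\sqrt m$, and let $d$ be central. Then*
$$\ln R_n(d)\le Ks^2\,\frac{(d-\bar d)^2+s^2}{m^2}.\tag{23}$$

*Proof of Lemma 3:* Put $n'=m-n$, and note that $d\le\min\{n,n'\}$.

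*Step 1: an exact formula.* We use a dual pair of groups, a device applied to characteristic polynomials in [18]. Skew Howe duality [19] states that, under $U(m)\times U(k)$,
$$\bigwedge(\mathbb C^m\otimes\mathbb C^k)=\bigoplus_\nu\mathcal U_\nu\otimes\mathcal W_{\nu'}.$$
Here $\nu$ runs over partitions in an $m\times k$ box, $\nu'$ is its transpose, and the factors are the irreducible representations with these highest weights.

Take $k=2s$, and let $\mathcal F$ be the subspace on which $U(s)\times U(s)$ acts by the character $\det^n$. Using the duality twice with $k=s$ shows that $\mathcal F\cong\mathcal U_{(s^n)}\otimes\mathcal U_{(s^n)}$. By the Cartan–Helgason theorem [17], $\mathcal F$ is also the sum of one copy of each $\mathcal U_\nu$ with
$$\nu'=(n+\kappa_1,\dots,n+\kappa_s,\ n-\kappa_s,\dots,n-\kappa_1),$$
where $\min\{n,n'\}\ge\kappa_1\ge\dots\ge\kappa_s\ge0$.

Let $\zeta\in\mathcal F$ be the wedge product of the basis vectors indexed by $A\times\{1,\dots,s\}$ and $A'\times\{s+1,\dots,2s\}$. Then
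$$\langle\zeta,\mathbf U\zeta\rangle=(\det\mathbf U_{A,A}\,\det\mathbf U_{A',A'})^s.$$
Let $p(\kappa)$ be the squared norm of the component of $\zeta$ in $\mathcal U_\nu$, and let $q(\kappa)=\dim\mathcal U_\nu/\dim\mathcal F$. Both are probability distributions. Schur orthogonality gives $\mathbb E|\det\mathbf U_{A,A}|^{2s}=1/\dim\mathcal U_{(s^n)}$ and then
$$R_n(d)=\sum_\kappa p(\kappa)^2/q(\kappa).\tag{24}$$

Put $\ell_i=\kappa_i+s-i$, $y_i=\ell_i(\ell_i+1)$ and
$$\omega_k(\ell)=\prod_{j=1}^{\ell}\frac{k+s-j}{k+s+j},$$
which vanishes for $\ell\ge k+s$. We claim that
$$p\propto\Delta(y)^2\prod_i(2\ell_i+1)\,\omega_d(\ell_i),\qquad q\propto\Delta(y)^2\prod_i(2\ell_i+1)\,\omega_n(\ell_i)\,\omega_{n'}(\ell_i).\tag{25}$$

For $q$, the dimension formula in the coordinates $t_i=\nu_i'+2s-i$ reads
$$\dim\mathcal U_\nu\propto\Delta(t)\Big/\prod_{i=1}^{2s}t_i!\,(m+2s-1-t_i)!.$$
The $t_i$ are the numbers $n+s+\ell_j$ and $n+s-1-\ell_j$. Substitution gives the claim.

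For $p$, let $\mathbf Y\in U(2s)$ have $s\times s$ blocks $\mathbf Y_{ij}$. Then
$$\langle\zeta,\mathbf Y\zeta\rangle=(\det\mathbf Y)^{n-d}(\det\mathbf Y_{11}\det\mathbf Y_{22})^d=(\det\mathbf Y)^n|\det\mathbf Y_{11}|^{2d}.$$
Hence $\prod_jx_j^d=\sum_\kappa p(\kappa)\varphi_\kappa(x)$, where the $x_j$ are the eigenvalues of $\mathbf Y_{11}^\dagger\mathbf Y_{11}$ and the $\varphi_\kappa$ are the spherical functions of $U(2s)/(U(s)\times U(s))$. In terms of the Legendre polynomials $P_\ell$, the Berezin–Karpelevich formula [20] is
$$\varphi_\kappa(x)={\rm const}(s)\,\frac{\det[P_{\ell_i}(2x_j-1)]}{\Delta(y)\,\Delta(x)}.$$
Recall that
$$x^k=\sum_{\ell=0}^k(2\ell+1)\,b_k(\ell)\,P_\ell(2x-1),\qquad b_k(\ell)=\frac{k!^2}{(k-\ell)!\,(k+\ell+1)!},$$
and set $b_k(\ell)=0$ for $\ell>k$. Expanding $\det[x_j^{d+i-1}]$ by the Cauchy–Binet formula gives
$$p\propto\Delta(y)\det[b_{d+j-1}(\ell_i)]\prod_i(2\ell_i+1).$$
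Since $k^2b_{k-1}(\ell)=(k(k+1)-\ell(\ell+1))\,b_k(\ell)$, the last determinant is proportional to $\Delta(y)\prod_ib_{d+s-1}(\ell_i)$. As $b_{d+s-1}\propto\omega_d$, this proves (25).

For $0\le t\le2$ and $0\le\ell<\min\{n,n'\}+s$, define
$$W_t(\ell)=(2\ell+1)\,\omega_d^{\,t}\,(\omega_n\omega_{n'})^{1-t},\qquad Z_t=\sum_{\ell_1,\dots,\ell_s}\Delta(y)^2\prod_iW_t(\ell_i).$$
Then (24) and (25) say that $R_n(d)=Z_0Z_2/Z_1^2$.

*Step 2: truncation.* For $\ell<k+s$ and $y=\ell(\ell+1)$,
$$-\ln\omega_k(\ell)=2\sum_{j=1}^\ell{\rm artanh}\frac j{k+s}\ \ge\ \frac y{k+s}.\tag{26}$$
We have $1/n+1/n'=1/\bar d$ and $(d+s)/\bar d\le3/2$. Convexity of artanh therefore gives $\omega_n\omega_{n'}\ge\omega_d^{3/2}$. For $t\in\{0,2\}$, it follows that $W_t\le(2\ell+1)e^{-y/(2m)}$. Since $d,n,n'\ge cm$, equation (26) also gives $W_t\ge e^{-Ks}$ when $y\le3sm$.

For $1\le j\le s$, choose a node $y^{(j)}\in[2jm,(2j+1)m]$ of the form $\ell(\ell+1)$. This is possible because consecutive such values differ by $O(m^{3/4})$ there. If $Q$ is a real polynomial of degree less than $s$ and $y\ge3sm$, Lagrange interpolation gives
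$$|Q(y)|\le\frac{(2y/m)^{s-1}}{(s-1)!}\max_j|Q(y^{(j)})|\le16^se^{y/(8m)}\max_j|Q(y^{(j)})|.$$
Consequently, for a large enough constant $B=B(\delta)$,
$$\frac{\sum_{y>Bsm}Q^2W_t}{\sum_yQ^2W_t}\le e^{Ks}\sum_{y>Bsm}(2\ell+1)e^{-y/(4m)}\le e^{-2s}.$$
In the ensemble normalized by $Z_t$, the conditional law of one point given the others is proportional to such a $Q^2W_t$. Let $\tilde Z_t$ be the sum $Z_t$ restricted to $\max_iy_i\le Bsm$. A union bound gives $\tilde Z_t\ge(1-e^{-s})Z_t$ for $t\in\{0,2\}$, and clearly $\tilde Z_1\le Z_1$.

*Step 3: a variance bound.* Put $\Phi=\ln(\omega_d/(\omega_n\omega_{n'}))$. The second derivative of $\ln\tilde Z_t$ is the variance of $\sum_i\Phi(\ell_i)$ in an orthogonal polynomial ensemble of points $y_i\in[0,Bsm]$. On this interval, (26) gives
$$\frac{\Phi(\ell)-\Phi(\ell-1)}{2\ell}=\frac1{n+s}+\frac1{n'+s}-\frac1{d+s}+O\Big(\frac{\ell^2}{m^3}\Big)=O\Big(\frac{|d-\bar d|+s}{m^2}\Big).$$
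The increment of $y$ is $2\ell$, so this bounds the Lipschitz constant of $\Phi$ as a function of $y$. By (8) and (9), the variance is at most the square of that constant times $(Bsm)^2$. Thus $\ln(\tilde Z_0\tilde Z_2/\tilde Z_1^2)$ satisfies (23). The truncation error $O(e^{-s})$ is absorbed because $s^4/m^2\ge1/m$. ∎

Away from the center, a coarser estimate is enough.

**Lemma 4.** *Assume (5), $m^{1/4}\le s\le\sqrt m$ and $0<\varepsilon\le1/4$. If $d_r$ or $d_t$ lies in $[\varepsilon m,(\frac12-\varepsilon)m]$, then*
$$\ln\mathbb E[f_{S,T}f_{S',T'}]\le Ks^2\sqrt V\,\ln(1/\varepsilon).$$

*Proof of Lemma 4:* We treat columns, with $d=d_t$ and $n=|T|\le m/2$. For rows, apply the argument to $\mathbf U^\dagger$, after replacing $S,S'$ by their complements if $m_r>m/2$. This is allowed because $g_S=g_{S^c}$, and because the rows in $S^c$ also determine $f_{S,T}$.

Let $\eta=V^{-1/2}$ and $p=1+1/\eta$. Since $f_{S,T}$ is a function of $\mathbf U_T$, Hölder's inequality and the mixture in Lemma 2 give
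$$\mathbb E[f_{S,T}f_{S',T'}]\le\|f_{S,T}\|_{1+\eta}\,\big\|\mathbb E[g_{T'}\mid\mathbf U_T]\big\|_p.\tag{27}$$
By Lemma 1(b), the logarithm of the first factor is
$$\frac{\Lambda((1+\eta)s)}{1+\eta}-\Lambda(s)\le\tfrac12s^2(\eta V_s+K)\le Ks^2\sqrt V.$$

For the second factor, let $A=T\cap T'$. Let $\mathbf Q$ be an orthonormal basis of $\mathbb C^{T'}\cap{\rm span}(\mathbf U_A)^\perp$, which has dimension $d$ almost surely. Gram–Schmidt gives
$$|\det\mathbf U_{T',T'}|^2=X_1\,|\det(\mathbf Q^\dagger\mathbf U_{T'\setminus T})|^2,\qquad X_1=\det(\mathbf U_{T',A}^\dagger\mathbf U_{T',A}).$$
Given $\mathbf U_T$, the columns $\mathbf U_{T'\setminus T}$ form a uniform frame in ${\rm span}(\mathbf U_T)^\perp$. Hence
$$\mathbb E[g_{T'}\mid\mathbf U_T]=\frac{(X_1X_2)^s}{\mathbb E(X_1X_2)^s},\qquad X_2=\det\big(\mathbf Q^\dagger(\mathbf I-\mathbf U_T\mathbf U_T^\dagger)\mathbf Q\big).$$
The variable $X_1$ is a Jacobi determinant with parameters $(m_t,m_r,m)$ replaced by $(n-d,n,m)$. Given $\mathbf U_A$, the variable $X_2$ is one with parameters $(d,m-n,m-n+d)$. In particular, they are independent.

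By (7), $\psi(t)=\ln\mathbb E(X_1X_2)^t$ satisfies, for $t\ge0$,
$$\psi''(t)\le\ln\frac md+\ln\frac m{m-n-d}\le2\ln\frac1\varepsilon.$$
So $\psi(t)/t$ has derivative at most $\ln(1/\varepsilon)$. The logarithm of the second factor in (27) is therefore $\psi(ps)/p-\psi(s)\le s^2\sqrt V\ln(1/\varepsilon)$. ∎

*Proof of Theorem 2:* Put $D(s)=s\Lambda'(s)-\Lambda(s)$, which is continuous and nondecreasing for $s\ge0$.

*Step 1: the second moment.* We show that there is $\theta=\theta(\delta)\in(0,1)$ with the following property. If an integer $s\ge m^{1/4}$ satisfies
$$s^2V^{3/4}\le\theta m,\qquad D(s)\le\Big(1-\frac1{2V}\Big)L,\tag{28}$$
then
$$G\ge\big(1-Ks^2/m-m^{-1/5}\big)\Lambda'(s)-2m^{1/8}.\tag{29}$$

Define
$$\Omega=e^{-L}\sum_{S,T}f_{S,T}\,\mathbf 1\big\{|\mathcal I_{S,T}-C-\Lambda'(s)|\le m^{1/8}\big\}.$$
Lemma 1(a) and Chebyshev's inequality under $\mathbb E_s$ give $\mathbb E\Omega\ge1-Km^{-1/4}\ln^2m$.

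The moment $\mathbb E\Omega^2$ is an average over two uniformly chosen submatrices. In this average, $d_r$ and $d_t$ are independent and hypergeometric. Each satisfies Hoeffding's bound $\Pr(|d-\bar d|\ge t)\le2e^{-2t^2/m}$. Take $\varepsilon=\varepsilon_0/V^2$, with the constant $\varepsilon_0\le1/4$ so small that $2mh(2\varepsilon)\le L/(4V)$. This is possible because $h(x)=O(\sqrt x)$. Three classes cover all pairs.

1. *Both $d_r$ and $d_t$ are central.* Hoeffding's bound gives $\mathbb Ee^{\gamma(d-\bar d)^2/m}\le1+2\gamma$ for $0\le\gamma\le1$. By Lemmas 2 and 3, these pairs contribute at most $1+Ks^2/m$ if $\theta$ is small.

2. *They are not both central, and Lemma 4 applies.* These pairs have probability at most $4e^{-cm}$. Each term is at most $\exp(Ks^2V^{3/4})\le e^{K\theta m}$. For small $\theta$, the contribution is exponentially small in $m$.

3. *Lemma 4 does not apply.* Then $S'$ is within Hamming distance $2\varepsilon m$ of $S$ or $S^c$, and likewise for $T'$. These pairs have probability at most $4e^{2mh(2\varepsilon)-L}$. By the truncation, each term is at most $e^{D(s)+sm^{1/8}}$. By (28), the contribution is at most $4\exp(-L/(4V)+m^{5/8})=O(1/m)$.

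It follows that
$$\Pr(\Omega>0)\ge(\mathbb E\Omega)^2/\mathbb E\Omega^2\ge1-Ks^2/m-m^{-1/5}.$$
On this event, $\max\mathcal I_{S,T}\ge C+\Lambda'(s)-m^{1/8}$. Off it, the maximum is still at least the value $\mathcal I$ of a fixed submatrix. Since $\mathbb E|\mathcal I-C|\le5+2\ln m$, we obtain (29).

*Step 2: large $V$.* Let $V\ge V_0$, where $V_0=V_0(\delta)$ is large. Convexity gives
$$\Lambda(t)-2\Lambda(t/2)\le D(t)\le\Lambda(2t)-2\Lambda(t).$$
By (18), $D(s_*/2)\le(\frac12+K/V)L$ and $D(2s_*)\ge(2-K/V)L$. So $D(t)=(1-\frac1{2V})L$ for some $t\in[s_*/2,2s_*]$. At this point,
$$\Lambda'(t)=\frac{D(t)+\Lambda(t)}t\ge\frac{2\sqrt{D(t)\Lambda(t)}}t\ge\sqrt{2LV}\,(1-K/V).$$
The integer $s=\lfloor t\rfloor$ satisfies (28), since $s^2\le8L/V$. Also $\Lambda'(s)\ge\Lambda'(t)-K\ln^2m$ by Lemma 1(a). Now (29) gives the second bound in (21), and hence the first if $V_0$ is large. For $V<V_0$, the second bound holds trivially with $K\ge V_0$. Only the first bound for $V<V_0$ remains.

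*Step 3: low SNR.* Fix $S$ and $T$. Pair $m_t$ rows in $S$ with distinct rows outside $S$, and keep from each pair the row of $\mathbf U_T$ with the larger norm.

The squared norms $x_1,x_2$ in a pair are exchangeable ${\rm Beta}(m_t,m-m_t)$ variables, with $\mathbb E[x_2\mid x_1]=(m_t-x_1)/(m-1)$. The pair raises the expected trace of $\mathbf J$ by
$$\tfrac12\mathbb E|x_1-x_2|\ge\tfrac12\mathbb E|x_1-m_t/m|\ge c/\sqrt m.$$
The last step uses Hölder's inequality: $x_1$ has variance at least $c/m$ and fourth central moment $O(m^{-2})$. The total increase is at least $c\sqrt m$.

Write $\mathcal I=\rho\,{\rm tr}\,\mathbf J-{\rm tr}\,g(\mathbf J)$, where $0\le g'\le\rho^2$. By (10) and the argument for (19), any selection raises the mean of ${\rm tr}\,g(\mathbf J)$ by at most $\rho^2\sqrt{48L}$. Hence $G\ge c\rho\sqrt m$ for $\rho\le\rho_0$, where $\rho_0=\rho_0(\delta)\le1$.

*Step 4: $\rho\ge\rho_0$ and $V<V_0$.* Take $s=\lfloor\theta'\sqrt m\rfloor$ with a small constant $\theta'$. Since $D(s)\le\Lambda(2s)\le Ks^2$, condition (28) holds, and the factor in front of $\Lambda'(s)$ in (29) is at least $1/2$. By Lemma 1(b), $\Lambda'(s)\ge\Lambda(s)/s\ge c\rho_0^2s$. Thus $G\ge c\sqrt m$, which completes the proof. ∎

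**Corollary 2.** *Assume (5).*

*(a) If $0<\rho\le c/\sqrt m$, then $C^{\rm sel}>C^{\rm up}$.*

*(b) Let $\Gamma$ be the largest number such that*
$$C^{\rm sel}\ge m_t\ln\big(1+\rho\,(e^{\Gamma}/F)^{1/m_t}\big)\quad\text{for all }\rho>0.$$
*With $V_\infty=1+\ln\min\{\sqrt{m\ln m},m/a\}$, we have $\Gamma\asymp\sqrt{mV_\infty}$ and $\Gamma^2=2LV_\infty+O(m)$.*

*Proof of Corollary 2:* Part (a) follows by comparing (21) with the right side of (20).

For (b), put $G_\infty=\mathbb E\max_{S,T}\ln\det\mathbf J_{S,T}+\ln F$. Apply the inequalities of Minkowski and Jensen, as in [3], to the submatrix with the largest determinant. This gives $\Gamma\ge G_\infty$. As $\rho\to\infty$, monotone convergence gives $C^{\rm sel}-m_t\ln\rho\to G_\infty-\ln F$ and $G\to G_\infty$. The first limit forces $\Gamma=G_\infty$. The second lets us pass to the limit in (12) and (21). ∎

## IV. Examples

We illustrate the bounds analytically, under (5). Together, Theorems 1 and 2 state that
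$$G\asymp\min\{\rho,1\}\sqrt{mV},\qquad G^2=2LV+O(m).$$

*Square channels.* For $m_t=m_r=\alpha m$ with $\delta\le\alpha\le1/2$, we have $L=2mh(\alpha)+O(\ln m)$. Hence, for $\rho\ge1$,
$$G^2=2m\,h(\alpha)\ln\min\{\rho,\ m\ln m\}+O(m).$$
The gain grows like the square root of the SNR in decibels and then saturates. When half of the modes are used, the saturated gain is asymptotic to $\sqrt{2\ln2\cdot m\ln m}$ nats.

*Rectangular channels.* If $m_r-m_t$ is a fixed positive fraction of $m$, then $V$ is bounded and the gain has order $\sqrt m$ for all $\rho\ge1$. The logarithmic factor occurs only for nearly square channels.

*Independent fibers.* Inequality (19) also bounds the gain from choosing the best of $e^L$ independent Jacobi channels. By Theorem 2, when $V\to\infty$ the overlapping submatrices of a single fiber do as well to first order.

## V. Conclusion

For large Jacobi channels that use a fixed fraction of the modes, with $m_t+m_r\le m$, we have found the order of the selection gain at every SNR. We have also found its leading constant when $V\to\infty$, which covers square and nearly square channels at growing SNR. Selection improves the high-SNR offset in the lower bound of [3] by an amount whose order lies between $\sqrt m$ and $\sqrt{m\ln m}$ nats. It beats the upper bound of [3] only at SNRs of order $m^{-1/2}$ or less. We have not determined the leading constant for bounded $V$, and the second moment argument gives no efficient way to find the best modes.
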